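# The Cost of Learning $\mathcal H_\infty$ Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Tsiamis, Matni, Morari and Lygeros prove a lower bound of order $1/N$ on the excess cost of learning an LQG controller from $N$ offline trajectories, and argue that certainty equivalence is asymptotically optimal. Their constant diverges on Doyle's example, and they name $\mathcal H_\infty$ control as an alternative. We show that neither the rate nor the optimality of certainty equivalence extends to that objective. If the Fisher information is continuous and nonsingular, and the $\mathcal H_\infty$ optimum has a simple peak singular value and a unique dual certificate, the local minimax excess cost is at least $(\mathsf W-o(1))/\sqrt N$. The constant $\mathsf W$ is the value of an optimal transport problem between the estimation error and the certificate. It is exact for scalar loops that pass the classical flatness and winding-number test, under linear exploration. For such loops with one unknown parameter and $\mathsf W>0$, no learner with controllers of bounded order attains it. On Doyle's example with small noise level and input penalty $\sigma$, the optimal constant has order $\sqrt{\log(1/\sigma)/\sigma}$ at unit Fisher information, whereas that of certainty equivalence has order $1/\sigma$.

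## I. Introduction

The theory of learning linear quadratic controllers rests on a smooth optimum. A small model error has a quadratic cost, so a Hessian and a Fisher information matrix describe the difficulty of learning. Lee et al. [1] develop this theory for partially observed systems. On a version of Doyle's example [2] their Hessian grows as $\sigma^{-3/2}$, which leads them to suggest other objectives, including $\mathcal H_\infty$ control.

We ask how much of their theory survives this change. An $\mathcal H_\infty$-optimal closed loop often has the same gain at every frequency. A model error then raises the gain somewhere to first order, and the learner must decide in advance where to leave slack. This allocation problem determines the cost of learning.

### A. Contributions

We keep the data model and the local minimax criterion of [1], and assume continuous, nonsingular Fisher information.

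- We prove an instance-specific asymptotic lower bound $\mathsf W/\sqrt N$ for multivariable plants with a regular optimum (Theorem 1). It covers strictly proper linear controllers of every order.
- For equalizing scalar loops under linear exploration, we show that $\mathsf W$ is exact. It is approached by adding a frequency-dependent offset to the certainty-equivalent design (Theorem 2).
- For equalizing loops with one parameter and $\mathsf W>0$, we show that every bound on the controller order strictly increases the constant (Theorem 3).
- We solve the $\mathcal H_\infty$ problem for Doyle's example at small $\sigma$. Certainty equivalence asymptotically needs a factor of order $1/(\sigma\log(1/\sigma))$ more data than is necessary (Theorem 4).

All results take $N\to\infty$ at a fixed instance. We do not bound the burn-in time.

### B. Related Work

*a) Complexity of learning-enabled control.* For quadratic costs, certainty equivalence achieves the rate $1/N$ [3], and instance-specific lower bounds appear in [1], [4]. Domain randomization matches this rate [5]. He et al. [6] derive optimally biased bounds for quadratic losses. For robust output feedback, Boczar et al. [7] prove upper bounds of order $N^{-1/2}$ for finite impulse response plants. Tu et al. [8] prove lower bounds for estimating an $\mathcal H_\infty$ norm. None of these works gives an instance-specific limit for $\mathcal H_\infty$ synthesis.

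*b) Structure of $\mathcal H_\infty$ optima.* Flat optimal gains, the winding-number test, polynomial equalizing solutions and dual certificates are classical [9]–[11]. We reprove the facts that we need.

*c) Decisions with nonsmooth loss.* Our statistical reduction follows the Hájek–Le Cam method [12]. Plug-in rules are known to be inefficient for some nonsmooth discrete decisions [13]. The transport functional below is the maximal correlation functional of [14]. Its duality with expected maxima is used in discrete choice theory [15].

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. The space of stable, strictly proper, real rational transfer matrices is $\mathcal S$. A *unit* is a function $\varphi$ with $\varphi^{\pm1}\in\mathcal{RH}_\infty$. For real rational $f$, put $\bar f(z)=f(1/z)$. In estimates, $c$ and $C$ are positive constants that may change between lines, and $\asymp$ means equality up to such constants.

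## II. Problem Formulation

Consider the system
$$
x_{t+1}=A(\theta)x_t+B(\theta)u_t+E(\theta)w_t,\qquad y_t=C(\theta)x_t+\Sigma_v(\theta)^{1/2}v_t, \tag{1}
$$
whose matrices are analytic in an unknown $\theta\in\mathbb R^d$. Fix weights $Q\succeq0$ and $R\succ0$. As in [1], $\Sigma_v\succ0$, the pairs $(A,B)$ and $(A,E)$ are stabilizable, and $(A,C)$ and $(A,Q^{1/2})$ are detectable.

The dataset $\mathcal D$ consists of $N$ independent input–output trajectories of fixed length $T$, generated by a fixed history-dependent exploration policy. During the experiments, $w_t$ and $v_t$ are independent standard Gaussian vectors. The initial state is centered Gaussian with the stationary Kalman prediction-error covariance. An exploration policy is *linear* if it consists of linear dynamic feedback and additive Gaussian probing.

### A. Objective

Let $\mathcal K$ be the class of all strictly proper real rational controllers. Let $G(K,\theta)$ be the closed-loop map from $(w,v)$ to $(Q^{1/2}x,R^{1/2}u)$. The LQG cost is its squared $\mathcal H_2$ norm. We study
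$$
J(K,\theta)=\|G(K,\theta)\|_\infty,\qquad \gamma(\theta)=\inf_{K\in\mathcal K}J(K,\theta),\qquad \mathcal E(K,\theta)=J(K,\theta)-\gamma(\theta),
$$
with $J=\infty$ when $K$ is not internally stabilizing. The local minimax excess cost of an algorithm $\mathcal A$ is
$$
\mathcal M_N(\theta^\star,\varepsilon,\mathcal A)=\sup_{\|\theta-\theta^\star\|\le\varepsilon}\mathbf E_\theta\,\mathcal E(\mathcal A(\mathcal D),\theta).
$$

### B. Assumptions

**Assumption 1 (Informative data).** The Fisher information $\mathsf{FI}(\theta)$ of one trajectory, defined as the second moment of the score, is finite and continuous near $\theta^\star$. Moreover, $\mathsf{FI}:=\mathsf{FI}(\theta^\star)\succ0$.

Given a stabilizing controller $K^\star$, write $G^\star=G(K^\star,\theta^\star)$ and $\gamma=\|G^\star\|_\infty$. Its peak set is
$$
\Lambda=\{\omega\in[0,\pi]:\|G^\star(e^{j\omega})\|=\gamma\}.
$$
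For $\omega\in\Lambda$, choose unit vectors with $G^\star\mathsf b=\gamma\mathsf a$. A *certificate* is a probability measure $\mu$ on $\Lambda$ such that
$$
\int\operatorname{Re}\,\mathsf a^*G(K,\theta^\star)\mathsf b\;d\mu=\gamma\qquad\text{for every }K\text{ that stabilizes }\theta^\star. \tag{2}
$$
This is a waterbed constraint: a reduction of the integrand at some frequencies forces an increase at others.

**Assumption 2 (Regular optimum).** There is an optimal $K^\star$ with $\gamma>0$ such that $\gamma$ is a simple singular value of $G^\star(e^{j\omega})$ at every $\omega\in\Lambda$, and there is exactly one certificate $\mu$.

### C. Review of $\mathcal H_\infty$ optimal control

Let $F$ and $L$ be the LQG gains at $\theta^\star$. Connect plant $\theta$ to
$$
\hat x_{t+1}=A(\theta^\star)\hat x_t+B(\theta^\star)u_t+Le_t,\qquad e_t=y_t-C(\theta^\star)\hat x_t,\qquad u_t=F\hat x_t+\nu_t .
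$$
Let $T^\theta$ be the resulting $2\times2$ block map from $((w,v),\nu)$ to the performance output and $e$. It is stable and analytic in $\theta$ near $\theta^\star$. We omit the superscript at $\theta^\star$. There $T_{22}=0$, and $T_{12}^*T_{12}$ and $T_{21}T_{21}^*$ are constant and positive definite on the unit circle.

The relation $\nu=\mathcal Qe$ identifies $\mathcal K$ with the strictly proper rational matrices $\mathcal Q$. By the Youla and dual Youla parameterizations [16, Ch. 3], $K$ stabilizes $\theta$ if and only if the matrix $X$ below is stable, and then
$$
G(K,\theta)=T_{11}^\theta+T_{12}^\theta XT_{21}^\theta,\qquad X=\mathcal Q(I-T_{22}^\theta\mathcal Q)^{-1}. \tag{3}
$$
Let $\mathcal Q^\star$ correspond to $K^\star$, and define $\mathsf D\Delta=\operatorname{Re}\,\mathsf a^*T_{12}\Delta T_{21}\mathsf b$. Condition (2) says that $\int\mathsf D\Delta\,d\mu=0$ for all $\Delta\in\mathcal S$.

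For scalar $u$ and $y$, we have $\mathsf D\Delta=\operatorname{Re}(\Xi\Delta)$, where $\Xi=T_{21}\mathsf b\,\mathsf a^*T_{12}$.

**Definition 1.** The instance $\theta^\star$ is *equalizing* if $u$ and $y$ are scalar and some stabilizing $K^\star$ satisfies the following conditions.

1. The largest singular value of $G^\star(e^{j\omega})$ is simple and equals a constant $\gamma>0$.
2. $\Xi=\varphi/m$, where $\varphi$ is a unit and $m$ is real rational, finite and positive on the unit circle.

Under the first condition, $\mathsf b\mathsf a^*$ is rational, as one sees from the adjugate of $\gamma^2I-G^{\star*}G^\star$. The second condition then says that $\Xi$ has no zeros on the circle and has winding number zero. Proposition 1 shows that equalizing instances satisfy Assumption 2.

## III. Fundamental Limits

Besides the certificate, the bound involves two objects.

*a) The estimation error* is represented by $Z\sim\mathcal N(0,\mathsf{FI}^{-1})$.

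*b) The gain sensitivity* and its centered version are, for $\omega\in\Lambda$,
$$
s(\omega)=\nabla_\theta\|G(K^\star,\theta)(e^{j\omega})\|\Big|_{\theta=\theta^\star},\qquad s_\mu=\int s\,d\mu,\qquad g=s-s_\mu .
$$

Define
$$
\mathsf W=\sup\big\{\mathbf E\langle Z,g(\Omega)\rangle:\ Z\sim\mathcal N(0,\mathsf{FI}^{-1}),\ \Omega\sim\mu\big\}, \tag{4}
$$
where the supremum is over all joint laws with these marginals.

**Theorem 1 (Excess cost lower bound).** Under Assumptions 1 and 2, every $\varepsilon>0$ and every sequence of algorithms $\mathcal A_N$ with values in $\mathcal K$ satisfy
$$
\liminf_{N\to\infty}\sqrt N\,\mathcal M_N(\theta^\star,\varepsilon,\mathcal A_N)\ge\mathsf W .
$$
Moreover, $\mathsf W>0$ unless $s$ is constant $\mu$-almost everywhere.

To interpret (4), imagine an adversary who chooses a frequency after seeing the estimation error. If the chosen frequency has marginal law $\mu$, then (2) makes the learner's choice of controller irrelevant on average. The adversary remains free to correlate the frequency with the error.

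The matching algorithm $\mathcal A_\beta$ depends on a cosine polynomial $\beta$. It computes a local maximum likelihood estimate $\hat\theta$ and selects the controller near $K^\star$ with
$$
\|G(K,\hat\theta)(e^{j\omega})\|=\text{constant}+\beta(\omega)/\sqrt N . \tag{5}
$$
Section VI-E constructs this controller and makes it rational by a truncation that costs $O(1/N)$. For $\beta=0$, the solution of (5) minimizes $J(\cdot,\hat\theta)$, so $\mathcal A_0$ is certainty equivalence. Put
$$
\mathsf R(\beta)=\mathbf E\max_{\omega\in\Lambda}\big[\langle Z,g(\omega)\rangle+\beta(\omega)\big]-\int\beta\,d\mu .
$$

**Theorem 2 (Tightness).** Let $\theta^\star$ be equalizing, and let the exploration policy be linear and satisfy Assumption 1. For every cosine polynomial $\beta$,
$$
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\big|\sqrt N\,\mathcal M_N(\theta^\star,\varepsilon,\mathcal A_\beta)-\mathsf R(\beta)\big|=0 .
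$$
Furthermore, $\inf_\beta\mathsf R(\beta)=\mathsf W$, so the constant in Theorem 1 cannot be increased.

In the LQG problem, certainty equivalence uses a controller of the same order as the plant. Here no fixed order is enough.

**Theorem 3 (Bounded order is suboptimal).** Let $\theta^\star$ be equalizing, let Assumption 1 hold, and suppose that $d=1$ and $s$ is not constant. For every integer $k$ there is $\eta_k>0$ such that, for every $\varepsilon>0$, all algorithms returning controllers of McMillan degree at most $k$ satisfy
$$
\liminf_{N\to\infty}\sqrt N\,\mathcal M_N(\theta^\star,\varepsilon,\mathcal A_N)\ge\mathsf W+\eta_k .
$$

## IV. Computing the Lower Bound

**Proposition 1 (Certificate).** At an equalizing instance, $K^\star$ is the unique optimal controller. Assumption 2 holds with $d\mu\propto m\,d\omega$ on $[0,\pi]$.

*Proof.* For $\Delta\in\mathcal S$ we have $\int_0^\pi m\,\mathsf D\Delta\,d\omega=\int_0^\pi\operatorname{Re}(\varphi\Delta)\,d\omega=0$, so (2) holds. Let $\mathcal Q=\mathcal Q^\star+\Delta$. Expanding a square and using (2) gives
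$$
\int\|T_{12}\Delta T_{21}\mathsf b\|^2d\mu=\int\|G(K,\theta^\star)\mathsf b-\gamma\mathsf a\|^2d\mu\le J(K,\theta^\star)^2-\gamma^2 . \tag{6}
$$
Thus $K^\star$ is optimal. Equality of costs forces $\Xi\Delta=0$, and hence $\Delta=0$.

If $\mu'$ is another certificate, take $\Delta=z^{-i}/\varphi$ for $i\ge1$. All nonconstant cosine moments of $m^{-1}d\mu'$ vanish, so this measure is uniform. ∎

**Proposition 2 (Transport constant).** Under Assumptions 1 and 2:

1. $\mathsf W=\inf_\beta\mathsf R(\beta)$, where $\beta$ ranges over cosine polynomials.
2. $\mathsf W>0$ unless $g=0$ $\mu$-almost everywhere.
3. If $d=1$ and $q$ is nondecreasing with $q(Z)$ distributed as $g(\Omega)$, then
$$
\mathsf W=\mathbf E[Zq(Z)],\qquad \mathsf R(0)=\frac{\max_\Lambda s-\min_\Lambda s}{\sqrt{2\pi\,\mathsf{FI}}}. \tag{7}
$$

*Proof.* Evaluating the maximum at $\omega=\Omega$ gives $\mathsf R(\beta)\ge\mathsf W$.

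For the converse we use Kantorovich duality [17, Thm. 1.3]. For a nonnegative continuous cost on a product of Polish spaces, the minimal transport cost is the supremum of $\mathbf Ef(Z)+\mathbf E\beta(\Omega)$ over bounded continuous pairs whose sum is at most the cost. Apply this to the cost $\|\xi\|\max\|g\|-\langle\xi,g(\omega)\rangle$. Every admissible pair satisfies
$$
f(\xi)\le\|\xi\|\max\|g\|-\max_\omega[\langle\xi,g(\omega)\rangle+\beta(\omega)],
$$
so $\inf_\beta\mathsf R(\beta)\le\mathsf W$ over continuous $\beta$. Cosine polynomials are uniformly dense, which proves the first claim.

For the second, choose coordinates in which $\mathsf{FI}=I$. Couple a nonconstant $g_i(\Omega)$ monotonically with $Z_i$, and keep the other coordinates of $Z$ independent of both. The resulting value is positive.

The third claim follows from the rearrangement inequality and $\mathbf E\max(Z,0)=(2\pi\mathsf{FI})^{-1/2}$. ∎

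## V. Example of a Challenging Problem

The version of Doyle's example studied in [1] is
$$
A=\begin{bmatrix}2&1\\0&2\end{bmatrix},\quad B=\begin{bmatrix}0\\ \theta\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad E=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=EE^\top, \tag{8}
$$
with $R=\Sigma_v=\sigma$ and $\theta^\star=1$. The following lemma is proved in the Appendix.

**Lemma 1.** For all sufficiently small $\sigma>0$, the instance (8) is equalizing and $K^\star$ has order at most two. As $\sigma\to0$, the optimal cost tends to $\gamma_0=(5+\sqrt{41})/2$. With absolute constants,
$$
\frac{d\mu}{d\omega}\asymp1,\qquad |s(\omega)|\le\frac C{\omega^2+\sigma},\qquad s(\omega)\ge\frac c\sigma\quad\text{for }0\le\omega\le c\sqrt\sigma .
$$
The controller $K^\star$ fails to stabilize the plant once $\theta-1\ge(1+o(1))\sigma/\gamma_0$.

The optimal $\mathcal H_\infty$ controller therefore also has a vanishing gain margin. Its sensitivity is concentrated in a band of width $\sqrt\sigma$, and an efficient learner can exploit this.

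**Theorem 4 (No margins example).** Consider (8) with sufficiently small $\sigma$ and any linear exploration policy with $\mathsf{FI}>0$. Theorems 1–3 apply. With absolute constants, the optimal and certainty-equivalent constants satisfy
$$
\mathsf W\asymp\sqrt{\frac{\log(1/\sigma)}{\sigma\,\mathsf{FI}}},\qquad\qquad \mathsf R(0)\asymp\frac1{\sigma\sqrt{\mathsf{FI}}}.
$$

*Proof.* Under a linear policy $\mathsf{FI}(\theta)$ is analytic, and Lemma 1 supplies the remaining hypotheses. By scaling, assume $\mathsf{FI}=1$. Since $\mathbf EZ=0$, we may replace $g$ by $s$ in (4).

Lemma 1 gives $\max s\asymp\max|s|\asymp1/\sigma$, $|s(\pi)|\le C$ and $\int|s|\,d\mu\le C/\sqrt\sigma$. The claim for $\mathsf R(0)$ follows from (7).

For every coupling and every $b>0$,
$$
\mathbf E[Zs(\Omega)]\le b\int|s|\,d\mu+\max|s|\;\mathbf E(|Z|-b)_+\le\frac{Cb}{\sqrt\sigma}+\frac{Ce^{-b^2/2}}\sigma .
$$
Taking $b=\sqrt{\log(1/\sigma)}$ proves the upper bound on $\mathsf W$.

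For the lower bound, let $U=[0,c\sqrt\sigma]$ and choose $b$ with $\mathbf P(Z>b)=\mu(U)\asymp\sqrt\sigma$. Then $b\asymp\sqrt{\log(1/\sigma)}$. Draw $\Omega$ from $\mu(\cdot\mid U)$ when $Z>b$, and from $\mu(\cdot\mid U^c)$ otherwise. This gives
$$
\mathbf E[Zs(\Omega)]=\mathbf E[Z\mathbf 1_{Z>b}]\big(\mathbf E_\mu[s\mid U]-\mathbf E_\mu[s\mid U^c]\big)\ge b\,\mu(U)\Big(\frac c\sigma-\frac C{\sqrt\sigma}\Big),
$$
which has the required order. ∎

Both costs decay as $N^{-1/2}$, so the asymptotic ratio of sample sizes is $(\mathsf R(0)/\mathsf W)^2\asymp1/(\sigma\log(1/\sigma))$. Slack in the sensitive band is cheap, because that band has $\mu$-mass of order $\sqrt\sigma$. Certainty equivalence leaves none.

## VI. Proofs of the Main Results

We first linearize the closed loop uniformly over nearly optimal controllers. We then describe the possible limits of the rescaled excess cost and reduce learning to a Gaussian average of these limits. Assumptions 1 and 2 hold throughout.

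### A. Technical results on the Youla parameterization

Define, with derivatives taken at $\theta^\star$,
$$
\dot G_i(\mathcal Q)=\partial_iT_{11}+(\partial_iT_{12})\mathcal QT_{21}+T_{12}\mathcal Q(\partial_iT_{21})+T_{12}\mathcal Q(\partial_iT_{22})\mathcal QT_{21}. \tag{9}
$$

**Lemma 2.** There are $\varepsilon_0,C>0$ with the following property. Suppose that $J(K,\theta)\le\gamma+1$ for some $\theta$ within $\varepsilon_0$ of $\theta^\star$. Then $\mathcal Q\in\mathcal S$ and $\|\mathcal Q\|_\infty\le C$. For all $\|h\|\le\varepsilon_0$, the controller stabilizes $\theta^\star+h$, and
$$
\Big\|G(K,\theta^\star+h)-G(K,\theta^\star)-\sum_ih_i\dot G_i(\mathcal Q)\Big\|_\infty\le C\|h\|^2 . \tag{10}
$$

*Proof.* Near $\theta^\star$, the matrices $T_{12}^\theta$ and $T_{21}^\theta$ have uniformly bounded left and right inverses, respectively, on the circle. Thus (3) gives $\|X\|_\infty\le C_1$.

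Shrink the ball until $\|T_{22}^{\theta'}\|_\infty\le1/(4C_1)$ throughout it. By the small gain theorem, $\mathcal Q=X(I+T_{22}^\theta X)^{-1}$ is stable with norm at most $2C_1$. Hence $\|T_{22}^{\theta'}\mathcal Q\|_\infty\le1/2$ on the ball. This gives stability, and Taylor expansion of (3) gives (10). ∎

### B. Performance difference lemma

A nearly optimal controller need not be uniformly close to $K^\star$. The next lemma shows that its sensitivity is nevertheless close to $s$ on average under $\mu$.

**Lemma 3.** For $K$ as in Lemma 2, there are functions $f_K$ and $s_K$ on $\Lambda$ such that
$$
J(K,\theta^\star+h)\ge\gamma+f_K(\omega)+\langle h,s_K(\omega)\rangle-C\|h\|^2 \tag{11}
$$
for all $\omega\in\Lambda$ and $\|h\|\le\varepsilon_0$. They satisfy
$$
\int f_K\,d\mu=0,\qquad \int\|s_K-s\|\,d\mu\le C\sqrt{\mathcal E(K,\theta^\star)} .
$$

*Proof.* Set $f_K=\operatorname{Re}\mathsf a^*G(K,\theta^\star)\mathsf b-\gamma$ and $(s_K)_i=\operatorname{Re}\mathsf a^*\dot G_i(\mathcal Q)\mathsf b$. Then (11) follows from (10), and the mean of $f_K$ vanishes by (2). The derivative formula for a simple singular value gives $s_{K^\star}=s$.

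Let $\Delta=\mathcal Q-\mathcal Q^\star$. Inequality (6) uses only (2), so it applies here. Since $T_{12}$ is bounded below, $\int\|\Delta T_{21}\mathsf b\|^2d\mu\le C\mathcal E(K,\theta^\star)$. Expanding $\|\mathsf a^*G(K,\theta^\star)-\gamma\mathsf b^*\|^2$ gives the same bound for $\mathsf a^*T_{12}\Delta$.

By (9), $s_K$ depends on $\mathcal Q$ only through $\mathcal QT_{21}\mathsf b$ and $\mathsf a^*T_{12}\mathcal Q$. This dependence is Lipschitz on bounded sets, and the claim follows. ∎

**Lemma 4.** $\gamma(\theta^\star+h)=\gamma+\langle h,s_\mu\rangle+o(\|h\|)$.

*Proof.* For continuous $f$, apply the minimax theorem to the weakly compact convex set of probability measures $\mu'$ on $\Lambda$:
$$
\inf_{\Delta\in\mathcal S}\max_\Lambda(f+\mathsf D\Delta)=\max_{\mu'}\inf_{\Delta\in\mathcal S}\int(f+\mathsf D\Delta)\,d\mu'=\int f\,d\mu . \tag{12}
$$
The last equality holds because the inner infimum is $-\infty$ unless $\mu'$ is a certificate.

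It suffices to consider $h=tv_t$ with $t\downarrow0$ and unit vectors $v_t\to v$. By Danskin's theorem, the directional derivative of $\|\cdot\|_\infty$ at $G^\star$ in direction $Y$ is $\max_\Lambda\operatorname{Re}\mathsf a^*Y\mathsf b$. The controller $\mathcal Q^\star+t\Delta$ therefore has cost
$$
\gamma+t\max_\Lambda(\langle v,s\rangle+\mathsf D\Delta)+o(t)
$$
at $\theta^\star+h$. Optimizing over $\Delta$ by (12) proves the upper bound.

For the lower bound, choose $K$ within $\|h\|^2$ of optimality at $\theta^\star+h$. The upper bound and Lemma 2 give $\mathcal E(K,\theta^\star)\to0$. Now integrate (11) against $\mu$. ∎

### C. Reduction to a Gaussian problem

Put $\ell_N(K,h)=\sqrt N\,\mathcal E(K,\theta^\star+h/\sqrt N)$. A *profile* of a class $\mathcal K'\subseteq\mathcal K$ is a finite function on $\mathbb R^d$ that is a locally uniform limit of $\ell_N(K_N,h_N+\cdot)$. Here $N\to\infty$ along some subsequence, $K_N\in\mathcal K'$, and $h_N$ is bounded.

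**Lemma 5.** If $h_N$, $\xi_N$ and $\ell_N(K_N,h_N+\xi_N)$ are bounded, then a subsequence of $\ell_N(K_N,h_N+\cdot)$ converges to a profile. Every profile $\ell$ is nonnegative and $C_0$-Lipschitz, where $C_0$ depends only on the instance. It also satisfies
$$
\mathbf E\,\ell(Y)\ge\mathbf E\langle Y,g(\Omega)\rangle\qquad\text{whenever }\mathbf E\|Y\|<\infty\text{ and }\Omega\sim\mu . \tag{13}
$$

*Proof.* By Lemmas 2 and 4, $\mathcal E(K_N,\theta^\star)\to0$, and locally uniformly in $h$,
$$
\ell_N(K_N,h)=\sqrt N\Big(\Big\|G(K_N,\theta^\star)+\sum_i\frac{h_i}{\sqrt N}\dot G_i(\mathcal Q_N)\Big\|_\infty-\gamma\Big)-\langle h,s_\mu\rangle+o(1). \tag{14}
$$
The main term is Lipschitz with a constant independent of the sequence. The Arzelà–Ascoli theorem gives the convergent subsequence.

For bounded $Y$, inequality (11) gives
$$
\ell_N(K_N,h_N+Y)\ge\sqrt Nf_{K_N}(\Omega)+\langle h_N+Y,\,s_{K_N}(\Omega)-s_\mu\rangle-o(1).
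$$
Take expectations. The first term has mean zero, $s_{K_N}-s_\mu\to g$ in $L^1(\mu)$, and $\int g\,d\mu=0$. This proves (13) for bounded $Y$. Truncation gives the general case. ∎

**Lemma 6.** Let $V$ be the infimum of $\mathbf E\,\ell(Z)$ over the profiles of $\mathcal K'$, with $V=\infty$ if there are none. Algorithms with values in $\mathcal K'$ satisfy $\liminf_N\sqrt N\mathcal M_N\ge V$ for every $\varepsilon>0$.

*Proof.* We may assume $V>0$. Let $\phi$ be the density of $Z$, and let $B_r$ be the centered ball of radius $r$.

**Part a): truncation.** Fix $0\le V'<V$ and set $M_0=V'+1$. Choose $b$ so large that
$$
M_0\mathbf P(Z\in B_b)\ge V',\qquad V-\mathbf E\big[(M_0+2C_0\|Z\|)\mathbf 1_{Z\notin B_b}\big]\ge V' .
$$
Put $M=M_0+2C_0b$. We claim that, for every $r$,
$$
\liminf_N\inf_{K\in\mathcal K',\,h\in B_r}\int_{B_b}\min\{\ell_N(K,h+\xi),M\}\,\phi(\xi)\,d\xi\ge V' . \tag{15}
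$$
Take a sequence $(K_N,h_N)$ realizing the left side. If $\ell_N(K_N,h_N+\cdot)\ge M_0$ on $B_b$ infinitely often, the first condition on $b$ proves the claim.

Otherwise, Lemma 5 gives a limiting profile that is at most $M_0$ somewhere in $B_b$. This profile is at most $M$ on $B_b$, and at most $M_0+2C_0\|\xi\|$ outside it. The second condition on $b$ then proves (15).

**Part b): change of measure.** The exploration policy cancels from the likelihood ratio of a trajectory. What remains is a product of Gaussian innovation density ratios, which is positive and smooth in $\theta$. With Assumption 1, this implies local asymptotic normality [12, Lemma 7.6 and Thm. 7.2].

Precisely, let $\mathrm{LR}_N(h)$ be the likelihood ratio of $\theta^\star+h/\sqrt N$ to $\theta^\star$. There are statistics $\hat h_N$ such that, under $\theta^\star$, $\hat h_N\to Z$ in distribution and
$$
\mathrm{LR}_N(h)-\frac{\phi(h-\hat h_N)}{\phi(\hat h_N)}\to0\quad\text{in probability, for each }h .
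$$
For large $N$, averaging over $h\in B_{r+b}$ gives
$$
\sqrt N\mathcal M_N\ge\frac1{\operatorname{vol}B_{r+b}}\int_{B_{r+b}}\mathbf E_{\theta^\star}\Big[\mathrm{LR}_N(h)\min\{\ell_N(\mathcal A_N(\mathcal D),h),M\}\mathbf 1_{\hat h_N\in B_r}\Big]dh .
$$
On the indicated event the Gaussian ratio is bounded. By bounded convergence applied to the positive part of its excess over $\mathrm{LR}_N$, we may substitute it for $\mathrm{LR}_N$ at a loss of $o(1)$.

Now restrict the integral to $h\in\hat h_N+B_b$ and apply (15):
$$
\liminf_N\sqrt N\mathcal M_N\ge\frac{V'}{\operatorname{vol}B_{r+b}}\lim_N\mathbf E_{\theta^\star}\frac{\mathbf 1_{\hat h_N\in B_r}}{\phi(\hat h_N)}=V'\,\frac{\operatorname{vol}B_r}{\operatorname{vol}B_{r+b}} .
$$
Let $r\to\infty$ and then $V'\uparrow V$. ∎

### D. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Taking $Y=Z$ in (13) and optimizing over couplings shows that every profile has $\mathbf E\,\ell(Z)\ge\mathsf W$. Apply Lemma 6. Positivity was shown in Proposition 2. ∎

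*Proof of Theorem 3.* We show that bounded order forces algebraic profiles, whereas a profile attaining $\mathsf W$ cannot be algebraic.

**Part a): algebraic profiles.** If $K$ has degree at most $k$, then $G_0=G(K,\theta^\star)$ and $G_1=\dot G_1(\mathcal Q)$ have degrees bounded in terms of $k$ and the plant. The relation $y=\|G_0+hG_1\|_\infty$ is a first-order formula in $h$, $y$ and the coefficients of $G_0,G_1$. By the Tarski–Seidenberg theorem [18], it is equivalent to a Boolean combination of sign conditions on a fixed finite list of polynomials.

Fix the coefficients and discard the polynomials that vanish identically in $(h,y)$. The graph has empty interior, so at each of its points one of the remaining polynomials vanishes. Their product is a nonzero polynomial that vanishes on the graph. Its degree is at most a number $D$ independent of $K$.

The main term in (14) is obtained from this graph by an invertible affine change of variables. Normalize the polynomials to have unit coefficient norm and pass to a subsequence. It follows that every profile of this class satisfies
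$$
P(\xi,\ell(\xi))\equiv0\qquad\text{for some }P\ne0\text{ of degree at most }D . \tag{16}
$$

**Part b): the case of equality.** By Lemma 6, it suffices to exclude a sequence of such profiles with $\mathbf E\,\ell_i(Z)\to\mathsf W$. Such a sequence is equi-Lipschitz and bounded at the origin. A subsequence therefore converges to a Lipschitz function $\ell$ that satisfies (13), (16) and $\mathbf E\,\ell(Z)=\mathsf W$.

Use the optimal coupling $g(\Omega)=q(Z)$, and put $Y=Z+t\psi(Z)$ with $\psi$ bounded and measurable. Inequality (13) holds for all real $t$, with equality at $t=0$. Differentiating there gives $\mathbf E[\psi(Z)(\ell'(Z)-q(Z))]=0$. Hence $\ell'=q$ almost everywhere.

**Part c): contradiction.** The function $g$ is nonconstant and rational in $e^{j\omega}$, so it attains its maximum $g_+$ on a finite set. Since $\mu$ has a density, $q(\xi)<g_+$ for every $\xi$. That density is bounded below and $g$ is Lipschitz, so
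$$
c\,(g_+-q(\xi))\le\mu\{g>q(\xi)\}\le\mathbf P(Z>\xi).
$$
It follows that $\ell(\xi)=g_+\xi+c_0+r(\xi)$ for a real $c_0$, where $r(\xi)=\int_\xi^\infty(g_+-q)$. This remainder is positive and decays faster than every power as $\xi\to\infty$.

By (16), $\sum_iP_i(\xi)r(\xi)^i\equiv0$ for polynomials $P_i$ that are not all zero. Let $i_0$ be the least index with $P_{i_0}\ne0$. Dividing by $r^{i_0}$ shows that $P_{i_0}(\xi)\to0$ as $\xi\to\infty$, which is impossible. ∎

### E. Proof of Theorem 2

**Part a): the shaped controller.** Let $\mathfrak A$ be the Banach algebra of Laurent series with real, absolutely summable coefficients. Let $\mathfrak A_+$ be its strictly causal part and $\mathfrak A_e$ its subspace of cosine series. Formula (3) defines $G$ analytically for $(\mathcal Q,\theta)\in\mathfrak A_+\times\mathbb R^d$ near $(\mathcal Q^\star,\theta^\star)$.

By Wiener's lemma, the spectrum of a matrix over $\mathfrak A$ is the union of its pointwise spectra. Thus $\gamma^2$ is an isolated spectral point of $G^{\star*}G^\star$. The associated Riesz projection $\Pi$ of $G^*G$ is analytic in $(\mathcal Q,\theta)$ and has rank one at every frequency. So the gain curve
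$$
\varsigma(\mathcal Q,\theta)=\|G(e^{j\,\cdot})\|=(\operatorname{tr}\Pi G^*G)^{1/2}\in\mathfrak A_e
$$
is analytic as well.

The map $(\Delta,a)\mapsto\operatorname{Re}(\Xi\Delta)-a$ is a bijection from $\mathfrak A_+\times\mathbb R$ onto $\mathfrak A_e$. Indeed, the equation $\operatorname{Re}(\varphi\Delta)=m(f+a)$ forces $a=-\int f\,d\mu$, and then determines $\Delta$. The implicit function theorem now gives analytic maps $\mathcal Q(\theta,t)$ and $a(\theta,t)$ near $(\theta^\star,0)$ with
$$
\varsigma(\mathcal Q(\theta,t),\theta)=a(\theta,t)+t\beta .
$$
Differentiating and integrating against $\mu$ gives $\nabla_\theta a=s_\mu$ and $\partial_ta=-\int\beta\,d\mu$ at $(\theta^\star,0)$.

**Part b): optimality at $t=0$.** At $(\mathcal Q(\theta,0),\theta)$, the counterpart of $\Xi$ is $\Xi_\theta=T_{21}^\theta\Pi G^*T_{12}^\theta/\varsigma$. It is close to $\Xi$ in $\mathfrak A$, so $\Xi_\theta=\Xi e^{f_++f_e}$ with $f_+\in\mathfrak A_+$ and $f_e\in\mathfrak A_e$.

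Apply the argument for (6) to the parameter $X$ in (3), with $\varphi e^{f_+}$ and $me^{-f_e}$ in place of $\varphi$ and $m$. It shows that $\mathcal Q(\theta,0)$ is the unique optimum at $\theta$. Its truncations are rational and approach its cost, so $a(\theta,0)=\gamma(\theta)$.

The analytic function $\varsigma(\mathcal Q(\hat\theta,t),\theta)-\gamma(\theta)$ therefore vanishes when $\theta=\hat\theta$ and $t=0$. For $\theta,\hat\theta$ within $2\varepsilon$ of $\theta^\star$ and small $t>0$, it equals
$$
\langle\theta-\hat\theta,g\rangle+t\Big(\beta-\int\beta\,d\mu\Big)+O\big((\varepsilon+t)(\|\theta-\hat\theta\|+t)\big), \tag{17}
$$
uniformly in $\omega$.

The algorithm $\mathcal A_\beta$ returns a truncation of $\mathcal Q(\hat\theta,N^{-1/2})$ with error at most $1/N$ in $\mathfrak A$. For small $\varepsilon$ and large $N$, this controller stabilizes the whole ball by the small gain theorem. Its excess cost is the maximum of (17) over $\omega$, up to $O(1/N)$.

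**Part c): the estimator.** Under linear exploration, a trajectory is a centered Gaussian vector. Its laws for different $\theta$ are equivalent and so share a support. On this support the covariance $\Gamma(\theta)$ is analytic and positive definite.

The likelihood equations depend only on the sample covariance $\hat\Gamma$, and their Jacobian at $(\theta^\star,\Gamma(\theta^\star))$ is $-\mathsf{FI}$. They therefore have a smooth local solution that maps $\Gamma(\theta)$ to $\theta$. Let $\hat\theta$ be this solution when it is defined and lies within $2\varepsilon$ of $\theta^\star$. Otherwise, set $\hat\theta=\theta^\star$.

Let $S_N(\theta)$ be the average score. For $\|\theta-\theta^\star\|\le\varepsilon$, Taylor expansion gives
$$
\|\hat\theta-\theta-\mathsf{FI}(\theta)^{-1}S_N(\theta)\|\le C_\varepsilon\|\hat\Gamma-\Gamma(\theta)\|^2 .
$$
The bound also covers the exceptional event, on which $\|\hat\Gamma-\Gamma(\theta)\|$ is bounded away from zero. Its right side has expectation $O(1/N)$.

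The scores have uniformly bounded moments. By the central limit theorem, the expectation of a fixed Lipschitz function of $\sqrt N(\theta-\hat\theta)$ converges, uniformly over the ball, to its expectation under $\mathcal N(0,\mathsf{FI}(\theta)^{-1})$. Since $\mathsf{FI}(\theta)=\mathsf{FI}+O(\varepsilon)$, equation (17) gives
$$
\sqrt N\,\mathbf E_\theta\,\mathcal E(\mathcal A_\beta(\mathcal D),\theta)=\mathsf R(\beta)+O(\varepsilon)+o(1)
$$
uniformly over the ball. Proposition 2 completes the proof. ∎

## VII. Conclusion

The $1/N$ rate and the efficiency of certainty equivalence in [1] do not extend to $\mathcal H_\infty$ synthesis. At a regular optimum with nonconstant gain sensitivity, the excess cost is at least of order $N^{-1/2}$. For equalizing loops under linear exploration, the transport value (4) takes the place of the Hessian–information trace, and it is the natural criterion for experiment design. On Doyle's example, certainty equivalence misses this value by a factor that diverges as $\sigma\to0$. Finite-sample bounds, tightness for multivariable loops, and optima with several certificates are not treated here.

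## References

[1] B. D. Lee, A. Tsiamis, N. Matni, M. Morari and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[2] J. C. Doyle, "Guaranteed margins for LQG regulators," *IEEE Trans. Autom. Control*, 1978.

[3] H. Mania, S. Tu and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[4] A. Wagenmaker, M. Simchowitz and K. Jamieson, "Task-optimal exploration in linear dynamical systems," *ICML*, 2021.

[5] T. Fujinami, B. D. Lee, N. Matni and G. J. Pappas, "Domain randomization is sample efficient for linear quadratic control," arXiv:2502.12310, 2025.

[6] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098, 2026.

[7] R. Boczar, N. Matni and B. Recht, "Finite-data performance guarantees for the output-feedback control of an unknown system," arXiv:1803.09186, 2018.

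[8] S. Tu, R. Boczar and B. Recht, "Minimax lower bounds for $\mathcal H_\infty$-norm estimation," *American Control Conference*, 2019.

[9] J. W. Helton and O. Merino, *Classical Control Using $H^\infty$ Methods*, SIAM, 1998.

[10] H. Kwakernaak, "Minimax frequency domain performance and robustness optimization of linear feedback systems," *IEEE Trans. Autom. Control*, 1985.

[11] G. Zames and J. G. Owen, "Duality theory for MIMO robust disturbance rejection," *IEEE Trans. Autom. Control*, 1993.

[12] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[13] T. Christensen, H. R. Moon and F. Schorfheide, "Optimal decision rules when payoffs are partially identified," arXiv:2204.11748, 2022.

[14] I. Ekeland, A. Galichon and M. Henry, "Comonotonic measures of multivariate risks," *Mathematical Finance*, 2012.

[15] K. X. Chiong, A. Galichon and M. Shum, "Duality in dynamic discrete-choice models," *Quantitative Economics*, 2016.

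[16] T.-T. Tay, I. Mareels and J. B. Moore, *High Performance Control*, Birkhäuser, 1998.

[17] C. Villani, *Topics in Optimal Transportation*, AMS, 2003.

[18] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

## Appendix: No Margins Example

We prove Lemma 1. Put
$$
\delta=\sqrt\sigma,\qquad \zeta=z-1,\qquad \tau=\zeta\bar\zeta,\qquad \alpha=(z-2)^2,\qquad \psi=2z-3 .
$$
Then $\alpha+\psi=\zeta^2$, and $\tau\asymp\omega^2$ on $[0,\pi]$. We may replace $Q^{1/2}x$ by $E^\top x$, which has the same norm. For $K=k/l$, direct substitution gives
$$
G=\frac1{\alpha l-\theta k}\begin{bmatrix}\psi l+\theta k&\delta\theta\zeta k\\ \delta\zeta k&\sigma\alpha k\end{bmatrix},\qquad \det G=\frac{\sigma\psi k}{\alpha l-\theta k}.
$$
A number $\gamma>0$ is a singular value of $G$ exactly when
$$
\Phi:=\gamma^2|\alpha l-\theta k|^2-|\psi l+\theta k|^2-\rho|k|^2=0,\qquad \rho=\sigma(1+\theta^2)\tau+\sigma^2\Big(|\alpha|^2-\frac{|\psi|^2}{\gamma^2}\Big). \tag{18}
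$$

### A. A controller with flat gain

Set $\theta=1$ and prescribe the characteristic polynomial
$$
\chi=z(z+\kappa)(\zeta^2+\delta p_1\zeta+\delta^2p_0).
$$
Let $l$ be the quotient of $\chi$ by $\alpha$. Put $k=\alpha l-\chi$ and $n=\psi l+k=\zeta^2l-\chi$. Then $l$ is a monic quadratic, $\deg k\le1$ and $\deg n\le3$. At $\delta=0$,
$$
l=z(z+\kappa)+2z+2\kappa+5,\qquad n=\zeta^2(2z+2\kappa+5).
$$
On the circle, $\Phi=\sum_{i=0}^3\Phi_i\tau^i$, with coefficients polynomial in $\delta$. Reading $|f|^2$ as $f\bar f$ extends this identity off the circle.

Substitute $z=1+\delta\lambda$. As $\delta\to0$, locally uniformly in $\lambda$,
$$
\begin{aligned}
\delta^{-2}\chi&\to(1+\kappa)(\lambda^2+p_1\lambda+p_0),&k&\to3\kappa+8,\\
\delta^{-2}n&\to(2\kappa+7)\lambda^2-(1+\kappa)(p_1\lambda+p_0),\qquad&\delta^{-4}\rho&\to1-\gamma^{-2}-2\lambda^2 .
\end{aligned} \tag{19}
$$
Also $\delta^{-2}\tau\to-\lambda^2$, and the bar operation replaces $\lambda$ by $-\lambda$ in these limits. Thus $\delta^{-4}\Phi$ stays bounded. Taking $\lambda=0$ and then $\lambda=1$ shows that $\delta^4$ divides $\Phi_0$ and $\delta^2$ divides $\Phi_1$.

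The functions $\Phi_3,\Phi_2,\Phi_0/\delta^4,\Phi_1/\delta^2$ are therefore analytic. At $\delta=0$ they equal, respectively,
$$
\begin{aligned}
&2(2\kappa+5)-\gamma^2\kappa,\\
&\gamma^2(1+\kappa)^2-(2\kappa+7)^2,\\
&(1+\kappa)^2(\gamma^2-1)p_0^2-(3\kappa+8)^2(1-\gamma^{-2}),\\
&(1+\kappa)^2\big[(\gamma^2-1)p_1^2-2\gamma^2p_0\big]-2(2\kappa+7)(1+\kappa)p_0-2(3\kappa+8)^2 .
\end{aligned}
$$
All four vanish at
$$
\gamma=\gamma_0,\qquad\kappa=2/\gamma_0,\qquad p_0=1+1/\gamma_0,\qquad p_1=\sqrt{\gamma_0}. \tag{20}
$$
To check this, use $\gamma_0^2=5\gamma_0+4$. It gives $2\kappa+5=\gamma_0$, $2\kappa+7=\gamma_0(1+\kappa)$, $3\kappa+8=(1+\kappa)(1+\gamma_0)$ and $(\gamma_0-1)p_1^2=4(\gamma_0+1)$.

The Jacobian in $(\kappa,\gamma^2,p_0,p_1)$ is block triangular. Its first $2\times2$ block has determinant $-(1+\kappa)(\gamma_0-2)(\gamma_0+2\kappa)\ne0$, and its other two diagonal entries are positive. The implicit function theorem gives parameters tending to (20) for which $\Phi\equiv0$. Let $K^\star=k/l$ be the resulting controller.

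At (20) we have $p_1^2-4p_0=1$, so $\lambda^2+p_1\lambda+p_0$ has two negative roots $\lambda_1,\lambda_2$. The roots of $\chi$ are $0$, $-\kappa$ and $1+\delta\lambda_i$. Hence $K^\star$ is stabilizing for small $\delta$. On the circle,
$$
|\chi|\asymp\tau+\sigma,\qquad|\chi|\ge\sigma p_0|z+\kappa|,\qquad|n|\le C(\tau+\sigma). \tag{21}
$$
The second estimate gives $|\det G^\star|\le|\psi k|/(p_0|z+\kappa|)$. The right side converges uniformly to a continuous function with value $\gamma_0$ at $z=1$. Away from $z=1$, the first estimate gives $\det G^\star\to0$ uniformly. Therefore
$$
\max_\omega|\det G^\star|\le\gamma_0+o(1)<\gamma^2/2 .
$$
So $\gamma$ is the simple largest singular value at every frequency.

### B. The certificate

From (18), $\partial_\gamma\Phi=2\gamma\vartheta|\chi|^2$, where $\vartheta=1-|\det G^\star|^2/\gamma^4\in[3/4,1]$.

For $\mathcal R\in\mathcal S$, replace $(k,l)$ by $(k+\alpha\mathcal R,\,l+\mathcal R)$. This preserves $\chi$ and adds $(\zeta,\delta\alpha)^\top(\zeta,\delta\alpha)\mathcal R/\chi$ to $G$. We also have $T_{12}T_{21}=(\zeta,\delta\alpha)^\top(\zeta,\delta\alpha)/\chi_{\rm LQG}$, where $\chi_{\rm LQG}$ is the monic, stable, degree-four characteristic polynomial of the LQG loop. Thus the replacement corresponds to $\Delta=(\chi_{\rm LQG}/\chi)\mathcal R$. Implicit differentiation of (18) gives
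$$
\Xi=\frac{\chi}{\chi_{\rm LQG}}\cdot\frac{\Upsilon}{\gamma\vartheta|\chi|^2},\qquad\Upsilon=\zeta^2\bar n+\rho\alpha\bar k .
$$

The function $z^3\Upsilon$ is a polynomial of bounded degree that converges to $\gamma_0\zeta^4(z+2/\gamma_0)$. Put $\lambda_0=\sqrt{1-\gamma_0^{-2}}$. By (19), with the parameter values (20),
$$
\begin{aligned}
\frac{\Upsilon(1+\delta\lambda)}{\delta^4(1+\kappa)}&\to\gamma_0\lambda^4+p_1\lambda^3-(p_0+2+2\gamma_0)\lambda^2+(1+\gamma_0)\lambda_0^2\\
&=\gamma_0(\lambda-\lambda_0)^2(\lambda^2+p_1\lambda+p_0).
\end{aligned}
$$
The factorization follows from $2\lambda_0=p_1(\gamma_0-1)/\gamma_0$.

By Hurwitz's theorem, for small $\delta$ the polynomial $z^3\Upsilon$ has exactly five zeros in $|z|\le2$. Three lie inside the unit circle: one near $-2/\gamma_0$, and two at $1+\delta(\lambda_i+o(1))$. The other two lie outside it, at $1+\delta(\lambda_0+o(1))$.

Write $z^3\Upsilon=\pi_-\pi_+$, where $\pi_-$ is the monic cubic with the three interior zeros. Removing all five zeros from $z^3\Upsilon$ leaves a polynomial that tends to $\gamma_0$. Hence $|\pi_+|\asymp\tau+\sigma$ on the circle. We conclude that $\Xi=\varphi/m$, where
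$$
\varphi=\frac{\chi}{\chi_{\rm LQG}}\cdot\frac{\pi_-}{z^3\,\bar\pi_+}\quad\text{is a unit,}\qquad m=\frac{\gamma\vartheta|\chi|^2}{|\pi_+|^2}\asymp1 .
$$
The instance is equalizing, and Proposition 1 gives $d\mu/d\omega\asymp1$.

### C. The sensitivity and the gain margin

Differentiating (18) in $\theta$ gives
$$
s=\frac{\operatorname{Re}[(\gamma^2\bar\chi+\bar n)k]+\sigma\tau|k|^2}{\gamma\vartheta|\chi|^2}.
$$
By (21), $|s|\le C/(\tau+\sigma)$. By (19), the function $\nu\mapsto\sigma s(\delta\nu)$ converges locally uniformly to a continuous limit.

At $\nu=0$ we have $n(1)=-\chi(1)$, $\sigma k(1)/\chi(1)\to\gamma_0$ and $\vartheta\to1-\gamma_0^{-2}$. The limit there is thus $\gamma_0^2>0$, so $s\ge c/\sigma$ on $[0,c\delta]$.

Finally, the characteristic polynomial of $K^\star$ on plant $\theta$ is the monic polynomial $\chi-(\theta-1)k$. It is nonpositive at $z=1$ whenever
$$
\theta-1\ge\chi(1)/k(1)=(1+o(1))\,\sigma/\gamma_0 ,
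$$
and it then has a root in $[1,\infty)$. ∎
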